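# The Vector Complementarity Problem and Minimal Elements in Ordered Spaces: Lattices and Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ordered spaces support the equivalence between complementarity problems and minimal element problems. The spaces are reflexive, the cones are closed and pointed, and the operators are continuous, bounded, strictly monotone and coercive. Suppose that the ordering cones have interior points and that the order intervals of $(X,C)$ are bounded. Then there is an operator for which every minimal feasible element solves the vector complementarity problem, whatever the constant term, if and only if $X$ is finite dimensional and $C$ is polyhedral. If $C-C$ is only assumed dense, a scalar operator has the least element property for all obstacles if and only if $X$ is a vector lattice and the operator is a Z-map. For solid cones in finite dimensions we also treat scalar least elements with respect to other orders.

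## 1. Introduction

R. W. Cottle and A. F. Veinott [7] and A. Tamir [21] showed that a feasible complementarity problem with a Z-matrix or a Z-function is solved by the least element of its feasible set. C. W. Cryer and M. A. H. Dempster [8] carried this to vector lattice Hilbert spaces. R. C. Riddell [18] and S. Schaible and J.-C. Yao [20] treated nonlinear Z-maps in Banach lattices. Building on the vector variational inequality of F. Giannessi [10], G.-Y. Chen and X.-Q. Yang [5] introduced the vector complementarity problem and sought the same equivalences in ordered Banach spaces which need not be lattices. They gave conditions under which weak minimal feasible elements exist and under which solutions are weak minimal. X.-Q. Yang [22] obtained similar results for minimal elements.

These results lead from complementarity to minimality. The opposite implication is the one that allows a complementarity problem to be solved by minimizing a linear function over its feasible set. This raises a question: in which ordered spaces can that implication hold, and is a lattice needed?

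In this paper we give three answers, for the admissible operators defined below.

1. In reflexive spaces whose cone has interior points and bounded order intervals, some operator makes every minimal feasible element a solution of the vector complementarity problem, for all constant terms, exactly when the space is finite dimensional and the cone is polyhedral (Theorem 4.1). Thus a lattice is not needed. On every polyhedral cone there is a strongly convex function for which the scalar equivalences of Riddell hold.
2. If the scalar least element property is required for all obstacles, then a reflexive space with a total cone must be a vector lattice and the operator must be a Z-map (Theorem 3.1). One obstacle already forces a lattice when the operator is strongly monotone and differentiable at the vertex. This gives the converse of the Cryer–Dempster theorem without assuming a lattice.
3. For solid cones in finite dimensions, taking "least" with respect to another order yields no further cones. For symmetric positive definite operators it yields exactly the cones over perfectly centered polytopes (Theorems 5.1 and 5.2).

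The closest converse known to us is due to G. Isac and A. B. Németh [12]: a generating cone in a Hilbert space whose metric projection is isotone is a lattice cone. Their work and the theory of reduced functions [15] suggested the iteration in Section 3. Within the orthant, the necessity of the Z-condition goes back to [21]. The use of a second order is due to Cottle and J.-S. Pang [6] for the orthant, and it appears in [16] for metric projections.

We now fix the notation. Let $X$ and $Y$ be nonzero real reflexive Banach spaces, ordered by closed pointed convex cones $C$ and $P$. Throughout, $C$ is total, that is, $C-C$ is dense in $X$, and $\operatorname{int}P\ne\emptyset$. The dual $X^*$ is ordered by the dual cone $C^*$, which is then pointed. We write $(l,x)$ for the value of a linear map $l$ at $x$, and $\rightharpoonup$ for weak convergence. For $y\in Y$ and $w\in X^*$, the operator $y\otimes w$ sends $x$ to $(w,x)y$.

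Fix $p\in\operatorname{int}P$ and put $\Delta=\{\xi\in P^*\mid(\xi,p)=1\}$. This set is convex and weakly compact. For $l\in L(X,Y)$ let $l_\xi=\xi\circ l$.

**Definition 1.1.** A map $T:X\to L(X,Y)$ is *admissible* if it is continuous and bounded on bounded sets, and if for each $\xi\in\Delta$ the map $T_\xi:X\to X^*$ is strictly monotone and coercive. Coercive means that $(T_\xi(x),x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

For $q\in L(X,Y)$, the feasible set of [5] is

$$\mathcal F(q)=\{x\in C\mid (T(x)+q,y)\notin-\operatorname{int}P\ \text{ for all }y\in C\}.$$

It is closed. By separation,

$$\mathcal F(q)=\bigcup_{\xi\in\Delta}\mathcal F_\xi(q),\qquad \mathcal F_\xi(q)=\{x\in C\mid T_\xi(x)+q_\xi\ge0\}.$$

We consider the following problems.

- **Vector complementarity problem (VCP).** Find $x\in\mathcal F(q)$ with $(T(x)+q,x)\notin\operatorname{int}P$. The last condition means that $(T_\eta(x)+q_\eta,x)\le0$ for some $\eta\in\Delta$.
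- **Vector variational inequality (VVIP).** Find $x\in C$ with $(T(x)+q,y-x)\notin-\operatorname{int}P$ for all $y\in C$.
- **Vector unilateral minimization problem (VUMP).** For $T=Df$ with $f:X\to Y$ convex, find a weakly efficient point of $f+q$ on $C$.
- **Minimal element problem (MEP).** Find $x\in\mathcal F(q)$ such that no other $y\in\mathcal F(q)$ satisfies $y\le x$.

**Remark.** Weak minimal elements cannot replace minimal ones here. Let $\operatorname{int}C\neq\emptyset$ and $\dim X\ge2$. Choose $0\ne x\in\partial C$ and $w\in C^*$ with $(w,x)>0$. For $q=p\otimes w-T(x)$, the point $x$ is feasible and weak minimal, but it does not solve (VCP).

## 2. An Order Estimate for the Scalar Complementarity Problem

In this section and the next, $Y=\mathbb R$ and $A:X\to X^*$ is admissible. Monotonicity at the points $x$ and $2y$ gives

$$(A(x),x-y)\ge\tfrac12(A(x),x)-\tfrac12\|A(2y)\|\,\|x-2y\|.$$

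Hence $(A(x),x-y)/\|x\|\to\infty$ for every fixed $y$. By the Hartman–Stampacchia theorem [11], for every nonempty closed convex set $K$ and every $z\in X^*$ there is exactly one $x\in K$ with $(A(x)-z,y-x)\ge0$ for all $y\in K$.

Taking $K=X$ shows that $A$ is bijective. Taking $K=\psi+C$ shows that the problem with obstacle $\psi\in X$,

$$x\ge\psi,\qquad A(x)\ge z,\qquad (A(x)-z,x-\psi)=0,$$

has a unique solution $R_\psi(z)$. We put $W_\psi(z)=A(R_\psi(z))-z$, and we omit the subscript when $\psi=0$.

**Definition 2.1.** $A$ has the *least element property* $(L_\psi)$ if, for all $y\in X$ and $z\in X^*$,

$$y\ge\psi\ \text{ and }\ A(y)\ge z\quad\text{imply}\quad y\ge R_\psi(z).\tag{2.1}$$

Since $y=R_\psi(A(y))$ for $y\ge\psi$, the property $(L_\psi)$ holds if and only if $R_\psi$ is isotone.

The first lemma is a standard consequence of Minty's linearization.

**Lemma 2.1.** *(1) Let a bounded net satisfy $x_\alpha\rightharpoonup x$ and $\limsup(A(x_\alpha),x_\alpha-x)\le0$. Then $A(x_\alpha)\rightharpoonup A(x)$ and $(A(x_\alpha),x_\alpha)\to(A(x),x)$.*

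*(2) $R$ and $W$ are norm-to-weak continuous.*

*Proof.* (1) Monotonicity gives $(A(x_\alpha),x_\alpha-x)\to0$. If $a$ is a weak cluster point of $A(x_\alpha)$, it follows that $(a-A(y),x-y)\ge0$ for all $y$. Taking $y=x+th$ and $t\downarrow0$, we get $a=A(x)$. Both assertions follow.

(2) Let $z_k\to z$. By coercivity $x_k=R(z_k)$ is bounded. If a subsequence converges weakly to $x$, then $x\in C$ and, along it, $(A(x_k),x_k-x)\le(z_k,x_k-x)\to0$. By (1), $x=R(z)$ and $A(x_k)\rightharpoonup A(x)$. ∎

The next estimate is an inequality of Lewy–Stampacchia type [13]. Its proof uses no lattice operations.

**Lemma 2.2.** *Suppose that (2.1) holds whenever $y-\psi$ is annihilated by a nonzero element of $C^*$. Then*

$$u\ge0\ \text{ and }\ z+u\ge A(\psi)\quad\text{imply}\quad W_\psi(z)\le u.$$

*Proof.* Let $x=R_\psi(z)$ and $w=W_\psi(z)$. We may assume $w\ne0$. Put $z'=A(\psi)+w-u$ and $x'=R_\psi(z')$.

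We have $z'\le z+w=A(x)$, and $w$ annihilates $x-\psi$. Hence $\psi\le x'\le x$, and so $(w,x'-\psi)=0$. Therefore

$$(A(x')-A(\psi),x'-\psi)=(z'-A(\psi),x'-\psi)=-(u,x'-\psi)\le0.$$

Strict monotonicity gives $x'=\psi$. Thus $A(\psi)\ge z'$, which says that $w\le u$. ∎

## 3. The Equivalence for All Obstacles and the Lattice Property

In this section we prove a converse of Riddell's theorem. The cone need not have interior points, and order intervals need not be bounded. When $X$ is a vector lattice, $A$ is called a *Z-map* [18] if $(A(u)-A(v),h)\le0$ whenever $(u-v)\wedge h=0$.

**Theorem 3.1.** *Let $A:X\to X^*$ be admissible. Then $(L_\psi)$ holds for every $\psi\in X$ if and only if $X$ is a vector lattice and $A$ is a Z-map.*

*Proof.* The sufficiency is Riddell's argument. Let $x=R_\psi(z)$, $y\ge\psi$ and $A(y)\ge z$. Put $m=x\wedge y$ and $h=x-m$. Then $0\le h\le x-\psi$ and $(y-m)\wedge h=0$, so

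$$(A(x),h)=(z,h)\le(A(y),h)\le(A(m),h).$$

Strict monotonicity gives $h=0$. We prove the necessity in three steps.

*Step 1: $X=C-C$.* If $A(y)\ge A(\psi)$, Lemma 2.2 with $z=A(y)$ and $u=0$ gives $W_\psi(z)=0$. Hence $y=R_\psi(z)\ge\psi$, and $A^{-1}$ is isotone. For any $x$, the point $y=R(A(x))$ satisfies $y\ge0$ and $A(y)\ge A(x)$, so $y\ge x$. This proves the claim. By uniform boundedness, the order intervals of $X^*$ are bounded.

*Step 2: if $a,b\in X^*$ have an upper bound, they have a least one.* Let $z_k=a$ for even $k$ and $z_k=b$ for odd $k$. Define

$$x_0=A^{-1}(b),\qquad x_{k+1}=R_{x_k}(z_k).$$

Let $\mu$ be any upper bound of $a$ and $b$. Lemma 2.2 with $u=\mu-z_k$ gives, by induction,

$$z_k\le A(x_{k+1})\le\mu.$$

So $A(x_k)$ is bounded, and by coercivity so is $x_k$. The sequence $x_k$ is increasing, so it converges weakly to some $x$ with $x\ge x_k$ for all $k$. Moreover,

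$$(A(x_{k+1}),x_{k+1}-x)\le(z_k,x_{k+1}-x)\to0.$$

By Lemma 2.1, $A(x_k)\rightharpoonup A(x)$. Hence $a\le A(x)$, $b\le A(x)$ and $A(x)\le\mu$. Since $x$ does not depend on $\mu$, the claim follows. In particular $C^*-C^*$ is a vector lattice, and $C^*$ has the Riesz decomposition property.

*Step 3: suprema in $X$.* Fix $x,y\in X$. By Step 1, $U=(x+C)\cap(y+C)$ is nonempty. For $\mu\in C^*$ let $a=a(\mu)\in U$ solve

$$(A(a)-A(x)+\mu,\;b-a)\ge0\quad\text{for all }b\in U.\tag{3.1}$$

Since $(x+C)-(y+C)=X$, the Attouch–Brezis theorem [1] shows that the normal cone of $U$ at $a$ is the sum of those of $x+C$ and $y+C$. Thus there are $\nu_1,\nu_2\in C^*$ with

$$A(a)-A(x)+\mu=\nu_1+\nu_2,\qquad(\nu_1,a-x)=(\nu_2,a-y)=0.$$

For $z=A(x)-\mu+\nu_2$ this says that $a=R_x(z)$ and $W_x(z)=\nu_1$. Lemma 2.2 with $u=\mu$ gives $\nu_1\le\mu$. Consequently,

$$(A(x)-A(a),a-y)=(\mu-\nu_1,a-y)\ge0.\tag{3.2}$$

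By coercivity the points $a(\mu)$ form a bounded set. Hence the quantity in (3.2) is at most a constant $K$ independent of $\mu$.

Let $\nu\in C^*$, $\lambda>0$ and $\mu\ge\lambda\nu$. By Step 2 we may write $\lambda\nu=\alpha+\beta$ with $0\le\alpha\le\nu_1$ and $0\le\beta\le\mu-\nu_1$. For $b\in U$ we have

$$(\alpha,a-b)=(\alpha,x-b)\le0,\qquad(\beta,a-b)\le(\mu-\nu_1,a-y)\le K.$$

Hence $(\nu,a(\mu)-b)\le K/\lambda$. Let $s\in U$ be a weak cluster point of the net $a(\mu)$, where $C^*$ is directed by its order. Then $s\le b$ for all $b\in U$. So $s=x\vee y$, and $X$ is a vector lattice.

Taking $b=s$ in (3.1) gives $(A(a)-A(x),a-s)\le0$. Lemma 2.1 therefore allows us to pass to the limit in (3.2) along a subnet, and

$$(A(x\vee y)-A(x),\;x\vee y-y)\le0.$$

If $(u-v)\wedge h=0$, take $x=v$ and $y=u-h$. Then $x\vee y=u$, and the last inequality is the Z-condition. ∎

**Corollary 3.1.** *(1) A bounded coercive linear operator $M:X\to X^*$ has $(L_0)$ if and only if $X$ is a vector lattice and $M$ is a Z-map.*

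*(2) Let $A$ be admissible and strongly monotone, with a Gâteaux derivative $M\in L(X,X^*)$ at $0$. If $A$ has $(L_0)$, then $X$ is a vector lattice.*

*Proof.* (1) Here $R_\psi(z)=\psi+R(z-M\psi)$, so $(L_0)$ implies every $(L_\psi)$.

(2) Let $c$ be the constant of strong monotonicity, and put $A_t(x)=(A(tx)-A(0))/t$ for $t>0$. The operators $A_t$ and $M$ are strongly monotone with constant $c$. The solution map of $A_t$ is $z\mapsto R(A(0)+tz)/t$, which is isotone.

Let $x_t$ and $x$ be the solutions for $A_t$ and $M$ with the same $z$. The two variational inequalities give

$$c\|x_t-x\|^2\le(A_t(x_t)-A_t(x),x_t-x)\le(Mx-A_t(x),x_t-x).$$

Thus $x_t\to x$ as $t\downarrow0$. The solution map of $M$ is therefore isotone, and (1) applies. ∎

## 4. The Equivalence Between the Vector Complementarity Problem and the Minimal Element Problem

We return to the vector problem, with the single obstacle $0$ and with no differentiability assumption on $T$. The two assumptions on $C$ below also hold in Theorem 4.1 of [5].

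**Theorem 4.1.** *Let $X$ and $Y$ be as in Section 1. Suppose that $\operatorname{int}C\ne\emptyset$ and that the order intervals of $X$ are bounded. The following are equivalent.*

*(1) There is an admissible $T:X\to L(X,Y)$ such that, for every $q\in L(X,Y)$, every solution of (MEP) solves (VCP).*

*(2) $X$ is finite dimensional and $C$ is polyhedral.*

*(3) There is a strongly convex $\varphi:X\to\mathbb R$ with Lipschitz gradient such that the following holds for $f=\varphi\,p$, $T=Df$ and every $q\in L(X,Y)$. Each set $\mathcal F_\xi(q)$ has a least element. These least elements are exactly the solutions of (VVIP) and of (VUMP), and they solve (VCP).*

*If $Y=\mathbb R$, the four problems in case (3) have the same unique solution, which is the least element of $\mathcal F(q)$.*

The map $T$ in (3) is admissible, and a minimal element of $\mathcal F(q)$ must be the least element of any $\mathcal F_\xi(q)$ containing it. So (3) implies (1). We divide the rest of the proof into three propositions.

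Fix $e\in\operatorname{int}C$ and let $S=\{s\in C^*\mid(s,e)=1\}$, a weakly compact convex set. The interval $[-e,e]$ is a bounded neighborhood of $0$, so in the next two propositions we may take it as the unit ball of $X$. Then $\|x\|=\max_{s\in S}|(s,x)|$, and the unit ball of $X^*$ is $\operatorname{conv}(S\cup-S)$.

A decreasing net in $C$ converges weakly, and hence in norm by Dini's theorem on $S$. By Zorn's lemma, every point of $\mathcal F(q)$ therefore dominates a minimal element of $\mathcal F(q)$.

**Proposition 4.1.** *Let $T$ be as in (1). There is $\xi\in\Delta$ such that $A=T_\xi$ satisfies (2.1) with $\psi=0$ for all $y\in\partial C$ and all $z\in X^*$.*

*Proof.* A nonempty weakly compact convex set has a strongly exposed point [17]. Let $\xi$ be such a point of $\Delta$. After adding a multiple of $p$ to the exposing vector, we obtain $p_1\in Y$ with the following properties:

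- $(\eta,p_1)\ge0=(\xi,p_1)$ for all $\eta\in\Delta$;
- for $\eta\in\Delta$, $(\eta,p_1)\to0$ implies $\|\eta-\xi\|\to0$.

Let $y\in\partial C$, $A(y)\ge z$ and $\varepsilon>0$. Choose $v\in S$ with $(v,y)=0$, so that $v$ vanishes on $[0,y]$. Let $K$ bound $\|T\|$ on $[0,y]$, and let $d$ bound the norms of the elements of $\Delta$.

We construct $x_k\in[0,y]$ and $w_k\in C^*$, starting from $x_0=y$ and $w_0=A(y)-z$. Given $x_k$ and $w_k$, take $N>0$ and put

$$q=-T(x_k)+p\otimes w_k-N\,p_1\otimes v.$$

Then $x_k\in\mathcal F_\xi(q)$. Let $x_{k+1}\le x_k$ be a minimal element of $\mathcal F(q)$. For some $\eta\in\Delta$,

$$w_{k+1}:=w_k+T_\eta(x_{k+1})-T_\eta(x_k)\ \ge\ N(\eta,p_1)\,v\ \ge\ 0.$$

Evaluating at $e$ gives $N(\eta,p_1)\le\|w_k\|+2dK$. So $N$ can be chosen in advance so large that $2K\|\eta-\xi\|\le2^{-k-1}\varepsilon$. The functionals $z_k=A(x_k)-w_k$ then satisfy

$$z_0=z,\qquad\|z_{k+1}-z_k\|\le2^{-k-1}\varepsilon.$$

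By hypothesis $x_{k+1}$ solves (VCP) for $q$. Since $(v,x_{k+1})=0$, there is $\eta'\in\Delta$ with

$$(w_k,x_{k+1})\le(T_{\eta'}(x_k)-T_{\eta'}(x_{k+1}),x_{k+1})\le d\,\|T(x_k)-T(x_{k+1})\|\,\|y\|.\tag{4.1}$$

The decreasing sequence $x_k$ converges in norm to some $x\in[0,y]$, and $z_k\to z'$ with $\|z'-z\|\le\varepsilon$. Hence $w_k\to A(x)-z'\in C^*$, and (4.1) gives $(A(x)-z',x)=0$. Thus $R(z')=x\le y$. Letting $\varepsilon\to0$ and using Lemma 2.1, we obtain $R(z)\le y$. ∎

We next use a theorem of J. Lindenstrauss and R. R. Phelps [14]: the unit ball of an infinite dimensional reflexive space has uncountably many extreme points. The common lower bound constructed in the proof is a form of condition G for cones, whose connection with polyhedrality appears in [4].

**Proposition 4.2.** *Statement (1) implies (2).*

*Proof.* Subtracting a constant from $T$ does not affect (1), so let $T(0)=0$. Take $A=T_\xi$ from Proposition 4.1. Lemma 2.2 gives

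$$u\ge0\ \text{ and }\ z+u\ge0\quad\text{imply}\quad W(z)\le u.\tag{4.2}$$

We first pass to a separable subspace. If $\dim X<\infty$, let $Z_0=X^*$. Otherwise let $Z_0$ be any closed separable infinite dimensional subspace of $X^*$.

Given $Z_k$, choose a countable dense subset of it. For each $z$ in this subset, adjoin to $Z_k$ the point $W(z)$ and two points $s,s'\in S$ with $z\in\|z\|\operatorname{conv}\{s,-s'\}$. Let $Z_{k+1}$ be the resulting closed span. Let $Z$ be the closure of $\bigcup_kZ_k$, and put $S_Z=S\cap Z$.

The space $Z$ is separable and reflexive, and $W(Z)\subset Z$ by Lemma 2.1. The unit ball of $Z$ is $\operatorname{conv}(S_Z\cup-S_Z)$, because this convex set is weakly compact and contains a dense subset of the unit sphere.

Suppose that distinct extreme points $s_k$ of $S_Z$ converge in norm to $s\in S_Z$. We may assume $\|s-s_k\|\le4^{-k}$. Then $s-s_k\le4^{-k}s_k'$ for some $s_k'\in S_Z$. With $v=\sum_k2^{-k}s_k'\in Z$, we have

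$$s-s_k\le2^{-k}v.$$

Now $W(-s)=s\ne0$. By Lemma 2.1 there is $t>0$ such that $w=W(-s+tv)$ is nonzero. Whenever $2^{-k}\le t$, (4.2) applies with $u=s_k$ and gives $0\le w\le s_k$. Since $w\in Z$ and $s_k$ is extreme in $S_Z$, we get $s_k=w/(w,e)$ for all large $k$. This is a contradiction.

Thus the extreme points of $S_Z$ have no accumulation point, and by separability they are countable. The unit ball of $Z$ then has at most countably many extreme points, so $\dim Z<\infty$. By the choice of $Z_0$, $X$ is finite dimensional and $S_Z=S$. The compact set $S$ has only finitely many extreme points, so $C^*$ and $C$ are polyhedral. ∎

It remains to show that (2) implies (3). Let $C$ be polyhedral and $\dim X=n$. We shall prescribe the solution map in the form $\sum_r(z,r)^+r$, where $r$ runs over a finite subset of $C$. Such a map is always isotone. The difficulty is to make it the solution map of a single-valued continuous operator. For this we use the points obtained by truncating the faces of $C$ in order of increasing dimension.

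Fix $\omega\in\operatorname{int}C^*$. For each nonzero face $F$ of $C$ choose:

- a point $b_F\in\operatorname{relint}F$ with $(\omega,b_F)=1$;
- a functional $\ell_F\in C^*$ with $C\cap\ker\ell_F=F$.

For small $\varepsilon>0$ put

$$h_F=\ell_F-\varepsilon^{\dim F}\omega.$$

A *flag with top* $F_k$ is a chain of faces $\sigma=(F_1\subset\dots\subset F_k)$ with $\dim F_i=i$ and $1\le k\le n$. We set $F_0=\{0\}$.

**Lemma 4.1.** *For all sufficiently small $\varepsilon$ and every flag $\sigma=(F_1,\dots,F_k)$, there is a unique $r_\sigma\in\operatorname{span}F_k$ with*

$$(\omega,r_\sigma)=1,\qquad(h_{F_i},r_\sigma)=0\quad(1\le i<k).$$

*It lies in $\operatorname{relint}F_k$. If a nonzero face $G$ does not contain $F_k$, then $(h_G,r_\sigma)\ge0$, with equality only for $G\in\{F_1,\dots,F_{k-1}\}$.*

*Proof.* Write $r_\sigma=\sum_{j\le k}t_jb_{F_j}$. The equations become

$$\sum_jt_j=1,\qquad\sum_{j>i}t_j(\ell_{F_i},b_{F_j})=\varepsilon^i\quad(1\le i<k).$$

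This system is triangular with positive diagonal. Back substitution gives $t_j=\varepsilon^{j-1}(\tau_j+O(\varepsilon))$ with constants $\tau_j>0$. So all $t_j$ are positive for small $\varepsilon$, and $r_\sigma\in\operatorname{relint}F_k$.

Let $j$ be the first index with $F_j\not\subset G$. If $G=F_{j-1}$, then $(h_G,r_\sigma)=0$. Otherwise $\dim G\ge j$, and for small $\varepsilon$

$$(h_G,r_\sigma)\ge t_j(\ell_G,b_{F_j})-\varepsilon^j>0.$$

There are only finitely many pairs $(\sigma,G)$, so one bound on $\varepsilon$ serves for all of them. ∎

Fix such an $\varepsilon$. Let $E$ be the set of all the points $r_\sigma$, and let $E_F$ consist of those whose flag has top $F$. The set $E$ meets every extreme ray of $C$. A face $F'$ *covers* $F$ if $F\subset F'$ and $\dim F'=\dim F+1$.

**Lemma 4.2.** *Let $z\in X^*$. Let $F$ be either $\{0\}$ or a face such that $z$ is positive at some point of $E_F$. There is $z^F\in X^*$, depending only on $F$ and $z|_F$, such that:*

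*(a) $z^F=z$ on $F$, and $z^F\le0$ on $E\setminus F$;*

*(b) $z^F$ vanishes at $n-\dim F$ points of $E$ which are linearly independent modulo $\operatorname{span}F$;*

*(c) if $z\le0$ on $E_{F'}$ for every face $F'$ covering $F$, then $z^F-z\in C^*$.*

*Proof.* For $F=\{0\}$ take $z^F=0$. Then (a) is clear, (b) holds because $E$ spans $X$, and (c) holds because $E$ meets every extreme ray.

Otherwise choose a flag $\sigma=(F_1,\dots,F_k)$ with top $F$ which maximizes $(z,r_\sigma)$, breaking ties by a fixed rule. On $\operatorname{span}F$ we have $h_F=-\varepsilon^k\omega$. By the uniqueness in Lemma 4.1, the restrictions of $h_{F_1},\dots,h_{F_k}$ form a basis of the dual of $\operatorname{span}F$. So there is a unique functional

$$z^F=-\sum_{i=1}^kc_ih_{F_i}$$

which agrees with $z$ on $F$. Since $0<(z,r_\sigma)=c_k\varepsilon^k$, we have $c_k>0$.

For $i<k$, exactly two faces lie strictly between $F_{i-1}$ and $F_{i+1}$. Let $\sigma'$ be the flag obtained by replacing $F_i$ with the other one. Then

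$$(z,r_\sigma)\ge(z,r_{\sigma'})=(z,r_\sigma)-c_i(h_{F_i},r_{\sigma'}).$$

By Lemma 4.1, $(h_{F_i},r_{\sigma'})>0$. Hence $c_i\ge0$.

If $r\in E\setminus F$, the top of its flag is contained in no $F_i$. Lemma 4.1 gives $(h_{F_i},r)\ge0$ for all $i\le k$, which proves (a).

The functional $z^F$ vanishes at $r_\tau$ for every flag $\tau$ which properly extends $\sigma$. Extending $\sigma$ one face at a time up to $C$ gives (b).

In particular $z^F$ vanishes at a point of $E_{F'}$ for each $F'$ covering $F$. These points and $\operatorname{span}F$ generate the cone $C+\operatorname{span}F$, because the extreme rays of the quotient of $C$ by $\operatorname{span}F$ correspond to the faces covering $F$. Under the hypothesis of (c), $z^F-z$ is zero on $F$ and nonnegative at these points. This proves (c). ∎

**Proposition 4.3.** *Statement (2) implies (3).*

*Proof.* Define

$$\rho(z)=\sum_{r\in E}(z,r)^+\,r,\qquad z\in X^*.$$

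This map is isotone and takes its values in $C$. It is onto $C$. Indeed, given $x\in C$, minimize $\frac12\sum\lambda_r^2$ subject to $\lambda\ge0$ and $\sum\lambda_rr=x$. The Kuhn–Tucker conditions give $\lambda_r=(z,r)^+$ for a multiplier $z$.

*Step 1: the operator on $C$.* Let $x=\rho(z)$, and let $F$ be the smallest face containing $x$. Then $J(z)=\{r\in E\mid(z,r)>0\}$ is contained in $F$.

Suppose that $G\subsetneq F$ is either $\{0\}$ or a face for which $J(z)$ meets $E_G$. Then $J(z)$ meets $E_{G'}$ for some face $G'$ covering $G$. Otherwise Lemma 4.2(c) and (a) would give $J(z)\subset G$, and hence $x\in G$. Since $J(z)\subset F$ and $E_{G'}\subset\operatorname{relint}G'$, we have $G'\subset F$.

Starting from $\{0\}$ and repeating this argument, we find points of $J(z)$ in the relative interiors of all the faces of a chain leading up to $F$. Therefore $J(z)$ spans $\operatorname{span}F$, and Lemma 4.2 applies to $F$ itself. Since $z\le0$ on $E\setminus F$, it gives

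$$\rho(z^F)=x,\qquad z^F-z\in C^*,\qquad(z^F-z,x)=0.\tag{4.3}$$

Suppose also that $\rho(z')=x$. Then

$$0=(z-z',\rho(z)-\rho(z'))=\sum_{r\in E}\big[(z,r)-(z',r)\big]\big[(z,r)^+-(z',r)^+\big].$$

Every term is nonnegative, so $(z,r)^+=(z',r)^+$ for all $r\in E$. Thus $z=z'$ on $J(z)$, and hence on $F$. It follows that $A(x):=z^F$ depends only on $x$.

*Step 2: regularity.* Call $z$ *full* if $\{r\in E\mid(z,r)\ge0\}$ spans $X$. By Step 1 and Lemma 4.2(b), $A(x)$ is full.

Conversely, let $z$ be full and $x=\rho(z)$. We know that $A(x)\ge z$, and that $A(x)$ and $z$ have the same positive parts on $E$. So they agree at every $r\in E$ with $(z,r)\ge0$. Hence $z=A(x)$.

For each $I\subset E$ which spans $X$, put

$$L_I=\sum_{r\in I}r\otimes r,\qquad K_I=\{z\mid z\ge0\text{ on }I,\ z\le0\text{ on }E\setminus I\}.$$

The map $L_I:X^*\to X$ is symmetric and positive definite. Every $z\in K_I$ is full and satisfies $\rho(z)=L_Iz$. Thus $A=L_I^{-1}$ on $L_IK_I$, and these finitely many closed convex cones cover $C$.

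Give $X$ a Euclidean norm $|\cdot|$ and identify $X^*$ with $X$. Every segment in $C$ splits into finitely many pieces on each of which $A$ equals some $L_I^{-1}$. Therefore $A$ is Lipschitz on $C$. Moreover $\varphi_0(x)=\frac12(A(x),x)$ satisfies, for some $c>0$,

$$\varphi_0(y)\ge\varphi_0(x)+(A(x),y-x)+c|y-x|^2\qquad(x,y\in C).$$

*Step 3: extension to $X$.* This is the known extension of convex jets [2], and we include the formula. Put $\theta=\varphi_0-\frac c2|\cdot|^2$ and $B(x)=A(x)-cx$. Since $B$ is Lipschitz, there is $\delta>0$ with

$$\theta(y)\ge\theta(x)+(B(x),y-x)+\delta|B(y)-B(x)|^2\qquad(x,y\in C).$$

The function

$$\gamma(z)=\sup_{y\in C}\big\{(z,y)-\theta(y)+\delta|z-B(y)|^2\big\}$$

is lower semicontinuous and strongly convex. At $z=B(x)$ the supremum is attained at $y=x$. Hence $\gamma$ is proper and $x\in\partial\gamma(B(x))$. Its conjugate $\gamma^*$ has a Lipschitz gradient on $X$, equal to $B$ on $C$. So $\varphi=\gamma^*+\frac c2|\cdot|^2$ is strongly convex, has a Lipschitz gradient, and satisfies $\nabla\varphi=A$ on $C$.

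*Step 4: the equivalences.* By (4.3), the solution map $R$ of $\nabla\varphi$ is $\rho$. It is isotone, so $\nabla\varphi$ has $(L_0)$.

For $T=p\otimes\nabla\varphi$ we have $T_\xi=\nabla\varphi$ for all $\xi\in\Delta$. Hence $\rho(-q_\xi)$ is the least element of $\mathcal F_\xi(q)$, and it solves (VCP). By separation, a point solves (VVIP), or (VUMP), exactly when it minimizes $\varphi+q_\xi$ on $C$ for some $\xi\in\Delta$. This happens exactly when it equals $\rho(-q_\xi)$.

If $Y=\mathbb R$, then $\Delta$ is a single point and (VCP) is the scalar problem, whose solution is unique. This proves the proposition and Theorem 4.1. ∎

**Example 4.1.** Let $C=\{x\in\mathbb R^3\mid|x_1|+|x_2|\le x_3\}$, which is not a lattice cone. Put

$$\varphi(x)=\frac18\Big[2x_1^2+2x_2^2+x_3^2+\sum_{i=1,2}\sum_{\pm}\big((\pm2x_i-x_3)^+\big)^2\Big].$$

Let $r$ run over the four points $(\pm1,0,1)$ and $(0,\pm1,1)$. For $x\in C$, a one-variable minimization shows that $\varphi(x)$ is the minimum of $\frac12\sum\lambda_r^2$ over $\lambda\ge0$ with $\sum\lambda_rr=x$. Consequently the minimizer of $\varphi(x)-(z,x)$ on $C$ is $\sum(z,r)^+r$, and $\nabla\varphi$ has $(L_0)$. By Corollary 3.1, no coercive linear operator has $(L_0)$ on this cone.

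**Remarks.** (1) For $\dim Y\ge2$, one cannot also require every solution to be minimal. Let $\dim X<\infty$, $0\ne p'\in\partial P$ and $v\in\operatorname{int}C^*$. For $q=p'\otimes v-T(e)$, the point $e$ solves (VCP). It is also an interior point of $\mathcal F(q)$, so it is not minimal.

(2) Neither assumption on $C$ can be dropped from Theorem 4.1. By Theorem 3.1, the Riesz isomorphisms of $L^2(0,1)$ and $H^1(0,1)$ have $(L_0)$. The first space has a cone with empty interior, and the second has unbounded order intervals.

(3) Applying $\nabla\varphi$ from Example 4.1 pointwise gives an operator with $(L_0)$ on $L^2(0,1;\mathbb R^3)$, ordered by the functions with values in $C$. This space is infinite dimensional and is not a lattice. We do not classify the spaces outside the scope of Theorem 4.1 which admit a nonlinear operator with $(L_0)$.

## 5. The Least Element Problem with Respect to Another Order

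In this section $Y=\mathbb R$ and $X$ is Euclidean. The cone $C$ has interior points, since it is total. Let $D$ be a closed pointed convex cone. We say that an admissible $A$ has property $(L^D)$ if

$$y\in C\ \text{ and }\ A(y)\ge z\quad\text{imply}\quad y-R(z)\in D.$$

As in Section 2, this is equivalent to $R(z+u)-R(z)\in D$ for all $z\in X^*$ and $u\in C^*$.

**Theorem 5.1.** *There exist an admissible $A$ and a cone $D$ with $(L^D)$ if and only if $C$ is polyhedral.*

*Proof.* The sufficiency is Proposition 4.3, with $D=C$.

For the necessity, let $r$ be a unit vector spanning a ray of $C$ exposed by $w\in C^*$. The function $\phi_r(t)=(A(tr),r)$ is strictly increasing. We claim that, for $t>0$ and $y\in C$,

$$(A(y),r)\ge\phi_r(t)\quad\text{implies}\quad y-tr\in D.\tag{5.1}$$

If the inequality is strict, compactness gives $A(y)\ge A(tr)-\lambda w$ for large $\lambda$. Since $R(A(tr)-\lambda w)=tr$, the claim follows in this case. The case of equality follows by approaching $t$ from below. Taking $y=2r$ and $t=1$ shows that $r\in D$.

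Suppose that $C$ is not polyhedral. By Straszewicz's theorem [19], it has infinitely many exposed rays. So there are distinct unit vectors $r,r'$ on exposed rays with $\delta=|r-r'|$ arbitrarily small. Below, $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly in $r$, $r'$ and $t\in[1,2]$.

By compactness and strict monotonicity, for each $\alpha>0$ the increment $\phi_r(t+\alpha)-\phi_r(t)$ has a positive lower bound over all unit vectors $r$ and all $t\in[0,3]$. Together with the uniform continuity of $A$ on bounded sets, this gives, for each $t\in[1,2]$, numbers $t'=t+o(1)$ and $t''=t+o(1)$ with

$$\phi_{r'}(t')=(A(tr),r'),\qquad\phi_r(t'')=(A(t'r'),r).$$

By (5.1), both $tr-t'r'$ and $t'r'-t''r$ belong to $D$. Choose $\nu$ with $(\nu,x)\ge|x|$ on $D$. Adding the two vectors, we obtain

$$(t-t'')(\nu,r)\ge|tr-t'r'|\ge\delta/2.$$

Since $(\nu,r)>0$, this gives $t-t''\ge\delta/(2|\nu|)$. On the other hand,

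$$\phi_r(t)-\phi_r(t'')=(A(tr)-A(t'r'),\,r-r')=o(1)\,\delta=o(1)\,(t-t'').$$

Start at $t=2$ and repeat the step $t\mapsto t''$ until the value falls below $1$. Summing over the steps gives $\phi_r(2)-\phi_r(1)=o(1)$. This contradicts the positive lower bound above. ∎

A polytope is *perfectly centered* at an interior point if the orthogonal projection of that point onto the affine hull of each nonempty face lies in the relative interior of that face [3, 9].

**Theorem 5.2.** *There exist a symmetric positive definite linear operator $M$ and a cone $D$ with $(L^D)$ if and only if $C$ is linearly isomorphic to the cone over a perfectly centered polytope.*

*Proof.* By Theorem 5.1 we may assume that $C$ is polyhedral. Take $M$ as the inner product and identify $X^*$ with $X$. Then $R$ is the metric projection onto $C$.

Let $\pi_F$ be the orthogonal projection onto the span of a face $F$. We have $R=\pi_F$ on the cone $F-(C^*\cap F^\perp)$. These cones are full dimensional and cover $X$. Hence $(L^D)$ holds exactly when $\pi_F(C^*)\subset D$ for all faces $F$.

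The cone $\pi_F(C^*)$ is the dual of $F$ within $\operatorname{span}F$. These finitely many polyhedral cones lie in a closed pointed cone if and only if some $\nu$ is positive on all their nonzero points. This is equivalent to

$$\pi_F\nu\in\operatorname{relint}F\quad\text{for every nonzero face }F.\tag{5.2}$$

Such a $\nu$ lies in $\operatorname{int}C\cap\operatorname{int}C^*$. For any $\nu$ in this intersection, consider the polytope

$$Q=\{x\in C\mid(\nu,x)=|\nu|^2\}.$$

The point of the affine hull of $F\cap Q$ nearest to $\nu$ is $|\nu|^2\pi_F\nu/|\pi_F\nu|^2$. Thus (5.2) says that $Q$ is perfectly centered at $\nu$. Conversely, any perfectly centered polytope arises as such a $Q$ when a perpendicular axis is drawn through its center. ∎

For solid cones in finite dimensions, the following table lists the cones on which some operator of the given type has the scalar least element property.

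| Operator | Least for the order of $C$ | Least for some closed pointed order |
|---|---|---|
| Symmetric positive definite linear | Simplicial cones | Cones over perfectly centered polytopes |
| Admissible | Polyhedral cones | Polyhedral cones |

**Remark.** The three classes in the table are already distinct in $\mathbb R^3$. A square is perfectly centered and is not a simplex. M. G. Dobbins [9] showed that the polygon with vertices $(\pm8,\pm5)$, $(\pm7,\pm7)$, $(\pm5,\pm8)$ has no perfectly centered projective copy. On the cone over this polygon, no strongly convex quadratic function gives the least element property for any closed pointed order, whereas the function of Proposition 4.3 gives it for the order of the cone itself. On Lorentz cones of dimension at least three, and on cones of positive semidefinite matrices of order at least two, no admissible operator gives it for any such order.
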